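# A Speed Limit for the Weight-Decay Clock: Sharp Asymptotics for Stable Linear Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

In overparameterized least squares, the grokking delay is set by the rate at which weight decay contracts the empirical null space. Kim (2026a) computed this clock for heavy-ball momentum. We determine how fast it can be made, over all full-batch linear optimizers with constant scalar coefficients and finite memory that converge at every curvature in $[0,L]$. Fix a training set whose Gram matrix has norm at most $L$ and at least three distinct positive eigenvalues. Let the weight decay $\lambda$ tend to zero, and put $\kappa=1+L/\lambda$. If the fit directions must relax at least as fast as the null space, the least relaxation time of the null space is

$$\Big(\frac{\pi e^{-\gamma_E}}{4}+o(1)\Big)\frac{\sqrt\kappa}{\log\log\kappa},$$

where $\gamma_E$ is Euler's constant. Critically damped heavy ball, with time $\sim\sqrt\kappa/2$, can thus be beaten by an unbounded factor, but only by a doubly logarithmic one, even with knowledge of the data. More generally, suppose the memory is at most $m\ge2$ and the fit directions must be $K$ times faster, with $1\le K=o(\sqrt\kappa)$. The best speed-up over heavy ball is then governed by $\sigma=\min\{m,\log\kappa\}/K$. It tends to $1$ as $\sigma\to0$ and is asymptotic to $(2e^{\gamma_E}/\pi)\log\sigma$ as $\sigma\to\infty$.

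## 1. Introduction

A model trained with small weight decay can fit its data long before it generalizes, a delay known as *grokking* (Power et al., 2022). The delay responds to the choice of optimizer, and gradient filters have been designed to shorten it (Lee et al., 2024).

Quantitative accounts treat one optimizer at a time. Gradient flow and gradient descent give a delay of order $1/\lambda$ (Boursier et al., 2025; Xu et al., 2026). For linear models, Kim (2026a) traced the delay to the population-visible part of the empirical null space. Under heavy ball with learning rate $\eta$, momentum $\beta$ and weak decay, that part contracts by a factor $e$ in about $(1-\beta)/(\eta\lambda)$ iterations, while the fit directions contract faster. With the best tuning for curvatures up to $L$, this time falls to about $\sqrt\kappa/2$, where $\kappa=1+L/\lambda$. Kim lists momentum beyond heavy ball as an open direction.

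Classical lower bounds do not decide whether other optimizers can do better. The $\sqrt\kappa$ barrier uses spectra that fill an interval, whereas a grokking problem has one isolated slow eigenvalue followed by a gap. For such spectra the bound of Arjevani et al. (2016) for memory $m$ is only of order $\kappa^{1/m}$, and methods much faster than heavy ball exist (Oymak, 2021; Goujaud et al., 2022).

We show that almost the whole barrier returns for constant-coefficient methods under a weak requirement: the optimizer must converge, *however slowly*, at every curvature in $[0,L]$. We call this $L$-stability.

For a fixed training set with at least three distinct positive Gram eigenvalues, and as $\lambda\to0$, our contributions are:

- a lower bound on the clock of every $L$-stable optimizer that preserves Kim's rate hierarchy, even one tuned to the training set (Theorem 8);
- explicit optimizers that match it, including the leading constant when the ratio $\sigma$ above tends to $0$ or to $\infty$ (Theorems 3 and 13);
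- the optimal iteration count $\Theta(\sqrt\kappa\log(1/\varepsilon)/\log\log\kappa)$ for $L$-stable optimizers to reach and keep a relative error $\varepsilon\le\kappa^{-40}$ (Theorem 14).

We also show that the unbounded gain is lost at a nonlinear equilibrium whose slow eigenvalues split by order $\lambda$ (Proposition 15).

**Scope.** The results concern squared loss, full-batch gradients, and updates that are fixed scalar combinations of past iterates and gradients. Schedules, preconditioners and adaptive methods are not covered. The matching construction is asymptotic and is not proposed as a practical optimizer.

## 2. Setup: Linear Optimizers and Their Clocks

### 2.1 Model and Grokking Subspace

Let

$$\mathcal L_N(\theta)=\frac1{2N}\|\Phi\theta-y\|^2,\qquad G_N=\frac1N\Phi^\top\Phi,\qquad U(\theta)=\mathcal L_N(\theta)+\frac\lambda2\|\theta\|^2 .$$

Write $\theta_{\rm eq}$ for the minimizer of $U$ and $\xi_k=\theta_k-\theta_{\rm eq}$. With $G_{\rm pop}$ the population Gram matrix, the *grokking subspace* of Kim (2026a) is $\mathcal S=\operatorname{Ker}G_N\cap(\operatorname{Ker}G_{\rm pop})^\perp$. Its orthogonal projector is $\Pi_{\rm g}$. Motion in $\mathcal S$ changes population predictions and leaves training predictions fixed.

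**Assumption 1 (Fixed data).** The matrix $G_N$ is singular, satisfies $\|G_N\|\le L$, and has at least three distinct positive eigenvalues, the smallest being $h_{\min}$. Limits are taken as $\lambda\to0$ with $G_N$ and $L$ fixed. Implied constants may depend on both.

### 2.2 The Optimizer Class

An *optimizer of memory $m$* is a recurrence with real coefficients,

$$\theta_k=-\sum_{i=1}^m\big(a_i\theta_{k-i}+b_i\nabla\mathcal L_N(\theta_{k-i})\big),\qquad k\ge1. \tag{1}$$

Put

$$a(z)=z^m+\sum_i a_iz^{m-i},\qquad b(z)=\sum_i b_iz^{m-i},\qquad p_h=a+hb .$$

The optimizer *has decay $\lambda$* if $a(1)=\lambda b(1)\ne0$, so that its fixed point is $\theta_{\rm eq}$. It starts *at rest*: at negative indices we use $\theta_0$ for the iterate and $-\lambda\theta_0$ for $\nabla\mathcal L_N$, so that past gradients of $U$ are zero.

Coupled heavy ball has $a=z^2-(1+\beta-\eta\lambda)z+\beta$ and $b=\eta z$. The class also contains Nesterov's method, mixtures of momentum buffers, and finite-order linear gradient filters.

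**Remark 2 (Decoupled decay).** Heavy ball with decoupled coefficient $\lambda_{\rm d}$ has $a=(z-1+\eta\lambda_{\rm d})(z-\beta)$ and $b=\eta z$. Its decay is therefore $\lambda=(1-\beta)\lambda_{\rm d}$. We always compare optimizers with the same fixed point. This absorbs the factor $1-\beta$ between the coupled and decoupled clocks in Kim (2026a).

### 2.3 Stability and the Two Clocks

On an eigenvector of $G_N$ with eigenvalue $h$, the error evolves as $\xi_k=e_k(h)\xi_0$. Writing (1) in terms of $\theta_k-\theta_0$ and $\nabla U$ and summing against $z^{-k}$ gives

$$\sum_{k\ge0}e_k(h)z^{-k}=\frac z{z-1}\Big(1-\frac{(h+\lambda)\,b(z)}{p_h(z)}\Big). \tag{2}$$

The singularity at $z=1$ is removable. Common factors of $a$ and $b$ do not affect (2), and we always cancel them. Then $\limsup_k|e_k(h)|^{1/k}$ equals the largest modulus $\rho(h)$ of a root of $p_h$.

The optimizer is *$L$-stable* if $\rho(h)<1$ for all $h\in[0,L]$. Equivalently, it converges on every linear model with $\|G_N\|\le L$. For such an optimizer define

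$$\tau(h)=\frac1{-\log\rho(h)},\qquad \tau_{\rm g}=\tau(0),\qquad \tau_\perp=\max\{\tau(h):h>0\text{ an eigenvalue of }G_N\}.$$

Since $\Pi_{\rm g}\xi_k=e_k(0)\Pi_{\rm g}\xi_0$, the number $\tau_{\rm g}$ is the grokking clock, and $\tau_\perp$ is the training clock. Kim's rate hierarchy is the inequality $\tau_\perp<\tau_{\rm g}$.

## 3. The Speed Limit

For $2\le m\le\infty$ and $K\ge1$, let $\tau^\star(\lambda,m,K)$ be the infimum of $\tau_{\rm g}$ over all $L$-stable optimizers with decay $\lambda$, finite memory at most $m$, and $\tau_\perp\le\tau_{\rm g}/K$. Their coefficients may depend on the training set. Set

$$\kappa=1+\frac L\lambda,\qquad \sigma=\frac{\min\{m,\log\kappa\}}K,\qquad c_\star=\frac{2e^{\gamma_E}}\pi\approx1.134 .$$

**Theorem 3 (Optimal weight-decay clock).** Let Assumption 1 hold, and let $m$ and $K$ vary with $\lambda$, with $K=o(\sqrt\kappa)$. The best speed-up $\Gamma^\star=\sqrt\kappa/(2\tau^\star)$ satisfies:

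(i) $\Gamma^\star\to1$ if $\sigma\to0$;

(ii) $1-o(1)\le\Gamma^\star=O(1)$ if $\sigma=O(1)$;

(iii) $\Gamma^\star\sim c_\star\log\sigma$ if $\sigma\to\infty$.

In particular, for every fixed $K\ge1$,

$$\boxed{\ \tau^\star(\lambda,\infty,K)\sim\frac{\pi e^{-\gamma_E}}4\,\frac{\sqrt\kappa}{\log\log\kappa}.\ }$$

*Proof.* The upper bounds on $\Gamma^\star$ follow from Theorem 8 with $T=\tau_{\rm g}$. The lower bounds are Proposition 10 and Theorem 13. ∎

**Corollary 4 (Fast fitting leaves no gain).** Under Assumption 1, every family of $L$-stable optimizers with $\tau_\perp=o(\sqrt\kappa/\log\kappa)$ has $\tau_{\rm g}\ge(1-o(1))\sqrt\kappa/2$, whatever its memory.

*Proof.* Otherwise $\tau_{\rm g}\le T:=(1-\delta)\sqrt\kappa/2$ along a sequence, for some fixed $\delta\in(0,1)$. We can choose $K$ with $\tau_\perp\le T/K$ and $K/\log\kappa\to\infty$. This contradicts Theorem 8. ∎

## 4. Stability as a Phase Constraint

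Besides routine complex analysis, we use four classical facts.

- **(F1) Schwarz–Pick.** If $g$ maps $\operatorname{Re}s>0$ holomorphically into itself and is real for $x>0$, then $|g'(x)|\le g(x)/x$.
- **(F2) Carathéodory and Harnack.** If $g(v)=1+\sum_{j\ge1}g_jv^j$ has positive real part in the unit disc, then $|g_j|\le2$ and $\operatorname{Re}g(v)\ge(1-|v|)/2$.
- **(F3) Schottky.** A family of holomorphic functions on a fixed disc or half-plane that omits $0$ and $1$ and is bounded at one point is bounded on compact subsets.
- **(F4) Landau** (Montgomery and Vaughan, 2007, Lemma 6.3). Fix $0<r_1<r_2<r_3$. Let $f$ be holomorphic with $|f|\le M$ on the closed disc $|u-u_0|\le r_3$, and let $f(u_0)\ne0$. For $|u-u_0|\le r_1$,
$$\frac{f'}f(u)=\sum_j\frac1{u-u_j}+O\Big(\log\frac M{|f(u_0)|}\Big),$$
where the $u_j$ are the zeros with $|u_j-u_0|\le r_2$.

We work in the variable $s=(z-1)/(z+1)$. The region $|z|\ge1$ becomes the closed right half-plane, always taken to include $\infty$. The points $z=1$ and $z=\infty$ become $s=0$ and $s=1$. Moreover,

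$$\tanh(-\log|z|)=\frac{-2\operatorname{Re}s}{1+|s|^2},\qquad |z|\le e^{-1/T}\ \Longrightarrow\ \operatorname{Re}s\le-\tanh\frac1{2T}. \tag{3}$$

For $0<h\le L$, let $H_h(s)=a(z)/p_h(z)$, and put $H=H_L$. Then $H_h(1)=1$ and $H_h(0)=\lambda/(\lambda+h)$.

**Lemma 5 (Phase constraint).** For an $L$-stable optimizer, $H_h$ is holomorphic and avoids $(-\infty,0]$ on the closed right half-plane. For $0<x\le1$,

$$H_h(x)\ge x^2,\qquad \frac{H_h(x)}{H_h(0)}\ge\frac{\kappa x^2}{1+Lx^2/h}. \tag{4}$$

Conversely, let $H$ be a real rational function that is holomorphic and avoids $(-\infty,0]$ on the closed right half-plane, with $H(1)=1$ and $H(0)=1/\kappa$. Then $H$ comes from an $L$-stable optimizer with decay $\lambda$ and memory $\deg H$.

*Proof.* For $t\in[0,1]$ we have $p_{th}/p_h=(1-t)H_h+t$, which gives the first claim. By (F1), $\sqrt{H_h(x)}/x$ is nonincreasing, so $H_h(x)\ge x^2$. With $t=h/L$,

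$$H_h(x)=\frac{H(x)}{(1-t)H(x)+t}\ge\frac{x^2}{x^2+t},\qquad H_h(0)\le\frac1{t\kappa},$$

which proves (4).

For the converse, write $H=a/p_L$ with coprime monic polynomials in $z$ of equal degree. This is possible because $H=1$ at $z=\infty$. Put $b=(p_L-a)/L$. The value of $H(0)$ gives $a(1)=\lambda b(1)$, and the identity $p_{tL}/p_L=(1-t)H+t$ gives stability. ∎

The constraint already gives a finite-time bound on every training set.

**Proposition 6 (No early contraction).** Every $L$-stable optimizer with decay $\lambda$ satisfies, for all $k\ge0$,

$$\|\Pi_{\rm g}\xi_k\|\ge\Big(1-\frac{2k(k+1)\lambda}L\Big)\|\Pi_{\rm g}\xi_0\|.$$

*Proof.* Write $1/H=1+Lb/a=1+\sum_{j\ge1}W_jz^{-j}$. Its square root has positive real part, so (F2) gives $|W_j|\le4j$. By (2), $e_k(0)=1-(\lambda/L)\sum_{j\le k}W_j$. ∎

**Remark 7 (The hierarchy is needed).** Stability alone does not bound the late-time clock. The Fejér polynomial $g(v)=1+2\sum_{j=1}^{n-1}(1-j/n)v^j$ has positive real part in the unit disc, and $g(1)=n$. For $n>\sqrt\kappa$, choose $r\in(0,1)$ with $g(r)^2=\kappa$. Then $1/H=g(r/z)^2$ defines an $L$-stable optimizer with $\tau_{\rm g}=0$. By Theorem 8, its fit directions are slow instead.

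## 5. The Lower Bound

**Theorem 8 (Speed limit).** Under Assumption 1, consider $L$-stable optimizers with decay $\lambda\to0$ and memory at most $m\le\infty$. Suppose $\tau_{\rm g}\le T$ and $\tau_\perp\le T/K$, where $m$, $T>0$ and $K\ge1$ may depend on $\lambda$. Put $\Gamma=\sqrt\kappa/(2T)$. Then:

(i) $\limsup\Gamma\le1$ if $\sigma\to0$;

(ii) $\Gamma=O(1)$ if $\sigma=O(1)$;

(iii) $\limsup\Gamma/\log\sigma\le c_\star$ if $\sigma\to\infty$.

In case (iii) we will show that the phase of $H_h$ behaves like a band-limited function. The constant then comes from the following inequality.

**Lemma 9 (Band-limited phases).** Let $f$ be odd, entire and real on $\mathbb R$, with $|f(y)|\le e^{|\operatorname{Im}y|}$. As $X\to\infty$,

$$I_f(X):=\int_{\mathbb R}\frac{X^2f(y)}{y(y^2+X^2)}\,dy\le2\log(c_\star X)+o(1).$$

*Proof.* Call the integrand $g$ and fix $\omega>1$. Shifting the contour to $\operatorname{Im}y=\pm X/2$ gives, for integers $l\ne0$,

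$$\Big|\int_{\mathbb R}g(y)e^{il\omega y}\,dy\Big|\le Ce^{-(|l|\omega-1)X/2}$$

with an absolute constant $C$. Poisson summation at the nodes $y_j=(2j+1)\pi/\omega$ therefore yields $I_f(X)=\frac{2\pi}\omega\sum_{j\in\mathbb Z}g(y_j)+o(1)$.

Put $Y=\omega X/(2\pi)$ and let $\psi$ be the digamma function. Since $|f(y_j)|\le1$, the main term is at most

$$2\sum_{j\ge0}\frac{Y^2}{(j+\frac12)\big((j+\frac12)^2+Y^2\big)}=2\big(\operatorname{Re}\psi(\tfrac12+iY)-\psi(\tfrac12)\big)=2\log(4e^{\gamma_E}Y)+o(1).$$

This equals $2\log(c_\star\omega X)+o(1)$. Let $\omega\downarrow1$. ∎

*Proof of Theorem 8.*

**Step 1: normalization.** Terms with $\Gamma<1$ can be discarded. The hypotheses survive increasing $T$ and decreasing $K$, so we may assume $1\le\Gamma\le\log\kappa$ and $K\le\log^2\kappa$. The cap on $K$ does not change which case holds, and the cap on $\Gamma$ is of larger order than all three claimed bounds. Put

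$$\alpha=\frac1K\tanh\frac K{2T}\le\tanh\frac1{2T},\qquad\text{so that}\qquad \alpha\sim\frac\Gamma{\sqrt\kappa},\quad K\alpha\to0 .$$

Choose positive eigenvalues $h_1<h_2<h_3$ of $G_N$. By (3), the zeros of $H_{h_3}$ lie in $\operatorname{Re}s\le-\alpha$. In $\operatorname{Re}s>-K\alpha$, the function $H_{h_3}$ has no poles and omits the two values $-h_i/(h_3-h_i)$, $i=1,2$, since these correspond to roots of $p_{h_i}$.

On $\Omega=\{\operatorname{Re}\zeta>-1\}$ define

$$F(\zeta)=\log\frac{H_{h_3}(\alpha\zeta)}{H_{h_3}(0)},\qquad F(0)=0 .$$

By Lemma 5, $|\operatorname{Im}F|<\pi$ on the closed right half-plane. By (F1) and (4), uniformly for $x>0$ in bounded sets,

$$|F'(x)|\le\frac2x,\qquad F(x)\ge2\log(\Gamma x)-o(1). \tag{5}$$

**Step 2: a one-sided derivative bound.** We claim that on every compact $Q\subset\Omega$,

$$\operatorname{Re}F'\ge-C_Q\,\sigma. \tag{6}$$

First, $F'(\zeta)=\sum_j(\zeta-\zeta_j)^{-1}-\sum_j(\zeta-\zeta_j')^{-1}$, with at most $m$ zeros $\zeta_j$ and $m$ poles $\zeta_j'$. The first sum has positive real part on $\Omega$. If $\operatorname{Re}\zeta\ge-1+\delta$ with $0<\delta\le1$, then $|\zeta-\zeta_j'|\ge K-1+\delta\ge K\delta$. Hence $\operatorname{Re}F'\ge-m/(K\delta)$.

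Second, let $f(u)=H_{h_3}(K\alpha u)$. It omits two fixed values on $\Omega$ and has $|f(0)|\le1$, so by (F3) it is uniformly bounded on compact subsets. Choose three concentric closed discs in $\Omega$, with real center $u_0\ge1$, the smallest of which contains $Q$ and $0$. By (4), eventually $f(u_0)\ge\alpha^2\ge1/(2\kappa)$.

For $\zeta\in Q$, the point $u=\zeta/K$ lies in the smallest disc and to the right of all zeros of $f$. Therefore (F4) gives

$$\operatorname{Re}F'(\zeta)=\frac1K\operatorname{Re}\frac{f'}f(u)\ge-\frac{C_Q\log\kappa}K .$$

The two bounds prove (6). Since $|F'(1)|\le2$, the Borel–Carathéodory inequality, applied after mapping $\Omega$ onto a disc, bounds $|F'|$ by $C_Q(1+\sigma)$. Integrating from $0$ gives

$$|F|\le C_Q(1+\sigma)\quad\text{on every compact }Q\subset\Omega. \tag{7}$$

Together with (5) at $x=1$, this proves (ii).

**Step 3: the case $\sigma\to0$.** By (7), pass to a subsequence along which $\Gamma$ tends to its upper limit $\Gamma_\infty$ and $F\to F_\infty$ locally uniformly. By (6), $\operatorname{Re}F_\infty'\ge0$ on $\Omega$. Either $F_\infty'\equiv0$, or (F1) applies to it in the variable $\zeta+1$. In both cases $(x+1)F_\infty'(x)$ is nondecreasing.

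By (5), its limit as $x\to\infty$ is at most $2$. Thus $F_\infty(x)\le2\log(1+x)$, and (5) gives $\Gamma_\infty x\le1+x$ for every $x>0$. This proves (i).

**Step 4: the case $\sigma\to\infty$.** Put $\Lambda=\log\sigma$ and

$$\varphi(y)=\frac{F(iy)-F(-iy)}{2\pi i}.$$

This function is odd and holomorphic in $|\operatorname{Im}y|<1$. On $\mathbb R$ it is real, with $|\varphi|\le1$.

Fix $0<B<1$ and $R>0$. On the rectangle $|y_1|\le R$, $0\le y_2\le B$, consider the harmonic function

$$v(y_1+iy_2)=\frac{y_2}B+\frac{y_1^2+y_2(B-y_2)}{R^2}.$$

It is nonnegative on the bottom side and at least $1$ on the other three. By (7) and the maximum principle, $\log|\varphi|\le(\Lambda+C_{B,R})\,v$ in the rectangle. The same bound holds after reflection in the real axis.

It follows that the functions $\varphi(y/\Lambda)$ are locally bounded in $\mathbb C$, and that every limit $f$ obeys $\log|f(y)|\le(1/B+B/R^2)|\operatorname{Im}y|$. Letting $B\uparrow1$ and $R\to\infty$ shows that $f$ satisfies the hypotheses of Lemma 9.

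Each $F$ is bounded on the right half-plane and vanishes at $0$. Integrating $x^2F(\zeta)/(\zeta(x^2-\zeta^2))$ around that half-plane gives Bode's gain–phase relation

$$F(x)=\int_{\mathbb R}\frac{x^2\varphi(y)}{y(y^2+x^2)}\,dy .$$

Pass to a subsequence along which $\Gamma/\Lambda$ tends to its upper limit $\ell$ and $\varphi(\cdot/\Lambda)\to f$. For fixed $X$, we get $F(X/\Lambda)\to I_f(X)$, because $\varphi(y/\Lambda)/y$ converges locally uniformly and is bounded by $1/|y|$ on $\mathbb R$. By (5), $2\log(\ell X)\le I_f(X)$. Letting $X\to\infty$ in Lemma 9 gives $\ell\le c_\star$. ∎

## 6. Optimizers That Attain the Limit

### 6.1 Memory Two

The first two cases of Theorem 3 are attained within the familiar three-parameter momentum family (Lessard et al., 2016).

**Proposition 10 (Heavy-ball speed with separated clocks).** Under Assumption 1, if $K=o(\sqrt\kappa)$, there are $L$-stable optimizers of memory two with $\tau_{\rm g}\sim\sqrt\kappa/2$ and $\tau_\perp\le\tau_{\rm g}/K$ for small $\lambda$.

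*Proof.* Take $a=(z-\rho)^2$ and $p_L=(z+\chi)^2$, where

$$1-\chi=(K/\sqrt\kappa)^{1/2},\qquad 1-\rho=(1+\chi)/\sqrt\kappa .$$

Then $p_L(1)/a(1)=\kappa$, so the decay is $\lambda$, and $\tau_{\rm g}\sim\sqrt\kappa/2$. For $0<t<1$, the polynomial $p_{tL}=(1-t)a+tp_L$ has no real root. Hence $\rho(tL)^2=(1-t)\rho^2+t\chi^2<1$, and this formula also holds at $t=0,1$. It follows that $\tau_\perp=O(1/(1-\chi))=o(\sqrt\kappa/K)$. ∎

### 6.2 Growing Memory

To approach equality in Lemma 9, the phase of $H$ should rise to $\pi$ as quickly as possible without crossing it. We begin with a one-sided approximation of the sawtooth.

**Lemma 11 (Sawtooth minorant).** For each $q\ge1$ there is a real sine polynomial $S(\vartheta)=\sum_{j=1}^{2q}s_j\sin j\vartheta$ with $0\le S(\vartheta)\le\pi-\vartheta$ on $[0,\pi]$ and, as $q\to\infty$,

$$\sum_{j\text{ odd}}s_j=\log\frac{8e^{\gamma_E}q}\pi+o(1).$$

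*Proof.* Let $T_q$ be the Chebyshev polynomial and put

$$R(x)=\int_0^\infty\frac{1-T_q(x)^2/T_q(\cosh u)^2}{\cosh u-x}\,du,\qquad S(\vartheta)=R(\cos\vartheta)\sin\vartheta .$$

The integrand is a polynomial in $x$ of degree $2q-1$ with integrable coefficients. Its numerator lies in $[0,1]$ for $|x|\le1$. The identity

$$\int_0^\infty\frac{du}{\cosh u-\cos\vartheta}=\frac{\pi-\vartheta}{\sin\vartheta}$$

gives $0\le S\le\pi-\vartheta$, with $S(\vartheta_i)=\pi-\vartheta_i$ at $\vartheta_i=(2i-1)\pi/(2q)$. By Gauss–Chebyshev quadrature and the symmetry of these nodes,

$$\sum_{j\text{ odd}}s_j=\frac1\pi\int_0^\pi R(\cos\vartheta)\,d\vartheta=\frac\pi{2q}\sum_{i=1}^q\frac1{\sin\vartheta_i}.$$

Split $1/\sin\vartheta$ into $1/\vartheta+1/(\pi-\vartheta)$ and a continuous remainder, whose integral is $2\log(2/\pi)$. The first part contributes $2\sum_{i\le q}(2i-1)^{-1}=\log(4e^{\gamma_E}q)+o(1)$. The second contributes $\log(2/\pi)+o(1)$. ∎

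We next turn this phase profile into a rational filter. Suppose $\sigma\to\infty$, and put

$$\Lambda=\log\sigma,\qquad A=\sqrt\Lambda,\qquad D=8AK .$$

**Lemma 12 (Phase filter).** For small $\lambda$ there is a real rational function $\Theta$ of degree at most $d$, where $1\le d=o(\min\{m,\log\kappa\})$, with no pole other than $-D$, such that:

(a) $\Theta$ has a holomorphic logarithm on $\operatorname{Re}\zeta\ge-1$, vanishing at infinity, with $|\log\Theta|\le d$;

(b) $|\Theta|\le e^{Cd}$ on $\operatorname{Re}\zeta\ge-D/2$, and $|\Theta(\zeta)-1|\le(\log\kappa)/|\zeta|$ for $|\zeta|\ge\log^2\kappa$;

(c) $-\pi/4\le\operatorname{Im}\log\Theta\big(iA\tan\frac\vartheta2\big)<\pi-\vartheta$ for $0\le\vartheta<\pi$;

(d) $A^2\Theta(0)\sim(c_\star\Lambda)^{-2}$.

The proof is in Appendix A.1. The optimizer is obtained from Lemma 5 and

$$H(s)=C_\alpha\,\frac{(s+A\alpha)^2}{(1+\nu s)^2}\,\Theta(s/\alpha),\qquad \nu=e^{-\sqrt{d\log\kappa}}, \tag{8}$$

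where $C_\alpha$ is chosen so that $H(1)=1$, and $\alpha$ so that $H(0)=1/\kappa$.

**Theorem 13 (Matching optimizer).** Let Assumption 1 hold and $\sigma\to\infty$. For small $\lambda$, (8) defines an $L$-stable optimizer with decay $\lambda$ and memory $o(\min\{m,\log\kappa\})$. There is $T\sim\sqrt\kappa/(2c_\star\log\sigma)$ such that, uniformly in $h\in[h_{\min},L]$ and $k\ge0$,

$$\tau_{\rm g}\le T,\qquad \tau(h)\le\frac{\tau_{\rm g}}K,\qquad |e_k(0)|\le\kappa^{o(1)}e^{-k/T},\qquad |e_k(h)|\le\kappa^{o(1)}e^{-Kk/T}.$$

The proof is in Appendix A.2. The coefficients depend only on $L$, $\lambda$, $m$ and $K$, so tuning to the data does not improve the leading constant.

## 7. From Clocks to Iteration Counts

A clock describes the limit $k\to\infty$, and a transient could in principle reverse a comparison between clocks. At high accuracy this does not change the order of the optimum.

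Let $k^\star(\varepsilon)$ be the least $k_0$ for which some $L$-stable optimizer with decay $\lambda$ satisfies $\|\xi_k\|\le\varepsilon\|\xi_0\|$ for all $\theta_0$ and all $k\ge k_0$. No rate hierarchy or memory bound is imposed.

**Theorem 14 (Optimal iteration count).** Under Assumption 1, uniformly for $0<\varepsilon\le\kappa^{-40}$,

$$\Big(\frac14-o(1)\Big)T_\star\log\frac1\varepsilon\le k^\star(\varepsilon)\le(1+o(1))\,T_\star\log\frac1\varepsilon,\qquad T_\star=\frac{\pi e^{-\gamma_E}}4\frac{\sqrt\kappa}{\log\log\kappa}.$$

*Proof.* The upper bound is Theorem 13 with $m=\infty$ and $K=1$. For the lower bound, Appendix A.3 converts an optimizer that settles quickly into one with fast clocks, to which Theorem 8 applies. ∎

## 8. Local Nonlinear Extension

The gain in Theorem 13 uses the fact that all slow directions have exactly the same curvature. In a nonlinear network, the residuals add curvature of order $\lambda$ to these directions (Kim, 2026b). A splitting of that size removes the unbounded gain.

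**Proposition 15 (Split slow spectrum).** Let $\mathcal L_N$ be twice continuously differentiable near a critical point of $U$. Suppose $\nabla^2\mathcal L_N$ has eigenvalues $h_1,h_2,h_3$ there with

$$|h_1|,|h_2|\le C_0\lambda,\qquad |h_1-h_2|\ge\lambda/C_0,\qquad L/C_0\le h_3\le L .$$

There is $C=C(C_0)$ such that, for $\kappa\ge C$, every $L$-stable optimizer with decay $\lambda$ has a linearization at this point with spectral radius at least $1-C/\sqrt\kappa$.

*Proof.* The roots of each $p_{h_i}$ are eigenvalues of the linearization. Suppose its spectral radius is $\rho<1$, and put $\alpha=(1-\rho)/(1+\rho)$. The function $E=H_{h_3}/H_{h_3}(0)$ is holomorphic in $|s|<\alpha$, equals $1$ at $0$, and omits the values

$$-\frac{h_i(\lambda+h_3)}{\lambda(h_3-h_i)}=-\frac{h_i}\lambda+O(1/\kappa),\qquad i=1,2 .$$

These values are bounded and separated in terms of $C_0$. After an affine normalization, (F3) gives $E(\alpha/2)\le C'(C_0)$. By (4), $E(\alpha/2)\ge\kappa\alpha^2/(4+C_0)$. Hence $1-\rho\le2\alpha\le C/\sqrt\kappa$. ∎

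## 9. Related Work and Limitations

**Delay laws.** The closest work is Kim (2026a), from which we take the grokking subspace, the description of the clock by characteristic roots, and the rate hierarchy. Boursier et al. (2025), Xu et al. (2026) and Truong et al. (2026) analyze the delay of particular optimizers. Theorem 3 optimizes over a whole class.

**Lower bounds and spectral gaps.** The $\sqrt\kappa$ barrier goes back to Nemirovski and Yudin (1983). Sarlette (2014) and Ugrinovskii et al. (2023) show that extra memory does not improve on Polyak's (1964) rate when the rate is required on a whole interval. Sarlette also gives an example in which memory helps on a gapped spectrum. Arjevani et al. (2016) prove the bound $\kappa^{1/m}$ and give a cube-root method for spectra with a large gap. Oymak (2021) and Goujaud et al. (2022) exploit gaps with cyclic steps. Our problem lies between these settings: it asks for a rate on the actual spectrum and only for convergence inside the gap.

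| Work | Optimizers | Requirement inside the gap | Time per factor $e$ |
|---|---|---|---|
| Kim (2026a) | heavy ball | convergence (automatic) | exact root, at best $\sim\sqrt\kappa/2$ |
| Sarlette; Ugrinovskii et al. | constant coefficients | full rate | $\sim\sqrt\kappa/2$ |
| Arjevani et al. | memory $m$ | none | $\Omega(\kappa^{1/m})$ for fixed $m$ |
| Theorem 3, fixed $K$ | any finite memory | convergence | $\sim\frac{\pi e^{-\gamma_E}}4\sqrt\kappa/\log\log\kappa$ |

**Sources of the techniques.** That stability under gain reduction limits phase, and so limits the slope of the gain, is Bode's (1945) principle. Treating gain margins through omitted values is due to Tannenbaum (1980), and Ugrinovskii et al. apply it to optimization. Lemmas 9 and 11 use the classical duality between one-sided approximation and quadrature (Bojanic and DeVore, 1966; Carneiro and Vaaler, 2010). The passage from a zero-free region to a factor $e^{\gamma_E}\log\log$ parallels Littlewood's (1928) conditional bound for $L(1,\chi)$. We are not aware of an earlier result giving the doubly logarithmic law or the trade-off governed by $\sigma$.

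**Limitations.** Theorem 3 is asymptotic for fixed data, and its error terms are not uniform in the spectrum. We do not determine the constant when $\sigma$ stays bounded away from $0$ and $\infty$. Theorem 14 leaves a factor of four and needs high accuracy. Proposition 15 concerns only the linearization. All bounds describe relaxation toward the regularized equilibrium and say nothing about its test accuracy.

## 10. Conclusion

Among constant-coefficient optimizers that converge at every curvature up to $L$, critically damped heavy ball is close to optimal on each training set satisfying Assumption 1, despite the spectral gap. With the rate hierarchy preserved, the largest possible gain is asymptotic to $c_\star\log\log\kappa$. It vanishes once the training clock must be much more than $\log\kappa$ times faster than the grokking clock. A larger speed-up at the same equilibrium must give up stability inside the gap, the rate hierarchy, or the form (1).

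## References

- Y. Arjevani, S. Shalev-Shwartz and O. Shamir (2016). On lower and upper bounds for smooth and strongly convex optimization problems. *JMLR* 17. arXiv:1503.06833.
- H. W. Bode (1945). *Network Analysis and Feedback Amplifier Design*. Van Nostrand.
- R. Bojanic and R. DeVore (1966). On polynomials of best one sided approximation. *Enseign. Math.* 12.
- E. Boursier, S. Pesme and R.-A. Dragomir (2025). A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. *NeurIPS*.
- E. Carneiro and J. D. Vaaler (2010). Some extremal functions in Fourier analysis, II. *Trans. Amer. Math. Soc.* 362.
- B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor and F. Pedregosa (2022). Super-acceleration with cyclical step-sizes. *AISTATS*.
- T. Kim (2026a). Grokking on the weight-decay clock: a rate hierarchy from softly broken symmetries. arXiv:2607.23967.
- T. Kim (2026b). Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264.
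- J. Lee, B. G. Kang, K. Kim and K. M. Lee (2024). Grokfast: accelerated grokking by amplifying slow gradients. arXiv:2405.20233.
- L. Lessard, B. Recht and A. Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26.
- J. E. Littlewood (1928). On the class-number of the corpus $P(\sqrt{-k})$. *Proc. London Math. Soc.* 27.
- H. L. Montgomery and R. C. Vaughan (2007). *Multiplicative Number Theory I*. Cambridge University Press.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- S. Oymak (2021). Super-convergence with an unstable learning rate. arXiv:2102.10734.
- B. T. Polyak (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.
- A. Power, Y. Burda, H. Edwards, I. Babuschkin and V. Misra (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
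- A. Sarlette (2014). Adding a single state memory optimally accelerates symmetric linear maps. arXiv:1412.0402.
- A. Tannenbaum (1980). Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control* 32.
- Truong X. K., Truong Q. H., Luu D. T. and Phan T. D. (2026). The norm-separation delay law of grokking. arXiv:2603.13331.
- V. Ugrinovskii, I. R. Petersen and I. Shames (2023). A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica* 155.
- M. Xu, G. Vardi and I. Safran (2026). To grok grokking: provable grokking in ridge regression. arXiv:2601.19791.

## Appendix A. Deferred Proofs

All estimates below are for sufficiently small $\lambda$.

### A.1 Proof of Lemma 12

Choose

$$q=\Big\lfloor\frac{(A-2)\Lambda}4\Big\rfloor,\qquad r=\lceil16K\Lambda\rceil,\qquad n=\lceil\sigma e^{-A/2}\rceil,\qquad d=2qrn .$$

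Then $d=O(K\sigma\Lambda^{5/2}e^{-A/2})=o(\min\{m,\log\kappa\})$. With the coefficients of Lemma 11, put

$$V(w)=\Big(1-\frac1\Lambda\Big)\sum_{j=1}^{2q}s_j\big((-1)^j-w^j\big).$$

Since $(\log q)/\Lambda\to0$,

$$V(-1)=0,\qquad \operatorname{Im}V(e^{-i\vartheta})=\Big(1-\frac1\Lambda\Big)S(\vartheta),\qquad V(1)=-2\log\frac{8e^{\gamma_E}q}\pi+o(1). \tag{9}$$

Also $|s_j|\le2\pi$, so $|V'|\le Cq^2$ on $|w|\le1+1/q$.

Let $w=(A-\zeta)/(A+\zeta)$ and $\varrho=(D-A)/(D+\zeta)$. We move the pole of $w$ from $-A$ to $-D$ by defining $\tilde w$ through

$$1+\tilde w=(1+w)(1-\varrho^r)=\frac{2A}{D+\zeta}\sum_{j=0}^{r-1}\varrho^j. \tag{10}$$

The filter is

$$\Theta(\zeta)=\Big(1+\frac{V(\tilde w)}n\Big)^n .$$

It has degree at most $d$ and no pole other than $-D$.

*(a)* For $\operatorname{Re}\zeta\ge-1$ we have $|w|\le(A+1)/(A-1)$ and $|\varrho|\le(D-A)/(D-1)\le e^{-1/(16K)}$. Hence

$$|\tilde w-w|\le e^{-\Lambda}|1+w|. \tag{11}$$

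Since $4q/(A-1)\le\Lambda-A$,

$$|V(\tilde w)|\le Cq\exp\Big(\frac{4q}{A-1}+6qe^{-\Lambda}\Big)\le C'q\,\sigma e^{-A}\le\frac n2 .$$

So $\log\Theta=n\log(1+V(\tilde w)/n)$ is holomorphic there, with modulus at most $n\le d$.

*(b)* For $\operatorname{Re}\zeta\ge-D/2$ we have $|\varrho|\le2$. Then (10) gives $|\tilde w|\le2^{r+1}$, and so $|\Theta|\le e^{Cqrn}$.

Next, $K\le\log\kappa$, and $A$ and $q$ are bounded by powers of $\log\log\kappa$. Thus for $|\zeta|\ge\log^2\kappa$ we have $|\varrho|\le1$ and $|1+\tilde w|\le8A/|\zeta|\le1/q$. It follows that $|V(\tilde w)|\le Cq^2A/|\zeta|$, which gives the second bound.

*(c)* At $\zeta=iA\tan(\vartheta/2)$ we have $w=e^{-i\vartheta}$ and $|1+w|\le\pi-\vartheta$. By (11) and the bound on $V'$,

$$|\log\Theta-V(w)|\le|V(\tilde w)-V(w)|+\frac{|V(\tilde w)|^2}n\le C\Big(q^2e^{-\Lambda}+\frac{q^4}n\Big)|1+w|\le e^{-\Lambda/2}(\pi-\vartheta).$$

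By (9) and Lemma 11, $\operatorname{Im}\log\Theta$ therefore lies between $-e^{-\Lambda/2}(\pi-\vartheta)$ and $(1-1/\Lambda+e^{-\Lambda/2})(\pi-\vartheta)$.

*(d)* At $\vartheta=0$, the same estimate and (9) give $\Theta(0)\sim(8e^{\gamma_E}q/\pi)^{-2}$. Now use $q\sim A\Lambda/4$. ∎

### A.2 Proof of Theorem 13

Since $d=o(\log\kappa)$, we have $\nu=\kappa^{-o(1)}$ and $\nu^2e^{Cd}\to0$ for every fixed $C$.

*Normalization.* For $\alpha$ within a factor of two of $c_\star\Lambda/\sqrt\kappa$, Lemma 12(b) gives $C_\alpha=1+o(1)$. Part (d) then gives $H(0)=(1+o(1))\alpha^2/(c_\star\Lambda)^2$. By continuity, some $\alpha\sim c_\star\Lambda/\sqrt\kappa$ gives $H(0)=1/\kappa$.

*Stability.* By Lemma 12(a,b), $H$ has a holomorphic logarithm on the closed right half-plane, real at $\infty$. For $y\ge0$, put $\vartheta=2\arctan(y/(A\alpha))$. Then

$$\operatorname{Im}\log H(iy)=\vartheta-2\arctan(\nu y)+\operatorname{Im}\log\Theta(iy/\alpha).$$

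Since $0\le2\arctan(\nu y)\le\vartheta$, Lemma 12(c) places this number in $[-\pi/4,\pi)$. By symmetry and the maximum principle, $H$ avoids $(-\infty,0]$ on the closed half-plane. Lemma 5 gives an $L$-stable optimizer of memory at most $d+2$.

*Fit directions.* Consider the region $|z|\ge e^{-4AK\alpha}$. By (3), its points satisfy $\operatorname{Re}s\ge-2AK\alpha(1+|s|^2)$.

If $|s|\le\nu$, then $\operatorname{Re}(s/\alpha)\ge-D/2$. Lemma 12(b) gives $|H|\le C\nu^2e^{Cd}=o(1)$.

If $|s|\ge\nu$, put $u=1/s$. Then $\operatorname{Re}u\ge-2AK\alpha(1+\nu^{-2})\ge-\nu/2$, so $\nu+u$ has real part at least $\nu/2$ and modulus at most $2/\nu$. In particular $|\arg(\nu+u)|\le\pi/2-\nu^2/4$. By Lemma 12(b),

$$H=C_\alpha\big(1+O(\kappa^{-1/3})\big)(\nu+u)^{-2}.$$

Consequently

$$\frac{\nu^2}5\le|H|\le\frac5{\nu^2},\qquad |\arg H|\le\pi-\frac{\nu^2}4. \tag{12}$$

Throughout the region, $H$ is therefore holomorphic, $|H|\le\kappa^{o(1)}$, and $|(1-t)H+t|\ge\kappa^{-o(1)}$ for all $t\in[h_{\min}/L,1]$. So $p_{tL}$ has no root there, and $\tau(tL)\le1/(4AK\alpha)$. The zero of $H$ at $s=-A\alpha$ gives $\tau_{\rm g}\ge1/(4A\alpha)$. Hence $\tau(tL)\le\tau_{\rm g}/K$.

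*Null directions.* Put $T=(1+\nu^2)/(2\alpha)$ and consider the smaller region $|z|\ge e^{-1/T}$. If $|s|\le\nu$, then (3) gives $\operatorname{Re}s\ge-\alpha$, and Lemma 12(a) gives $|\kappa H|=|H/H(0)|\ge e^{-2d}/2$. If $|s|\ge\nu$, then (12) applies. So $|\kappa H|\ge\kappa^{-o(1)}$ throughout, and $\tau_{\rm g}\le T$.

*Transients.* With $t=h/L$, formula (2) reads

$$\sum_{k\ge0}e_k(h)z^{-k}=\frac z{z-1}\cdot\frac{\kappa H-1}{(\kappa-1)\big((1-t)H+t\big)} .$$

The second factor is at most $\kappa^{o(1)}$ in modulus on $|z|=e^{-1/T}$ when $t=0$. The same bound holds on $|z|=e^{-4AK\alpha}$ when $t\ge h_{\min}/L$. On either circle, the mean of $1/|z-1|$ is $O(\log\kappa)$. Cauchy's formula and $4AK\alpha\ge K/T$ give the two bounds on $e_k$. ∎

### A.3 Proof of the Lower Bound in Theorem 14

Suppose an $L$-stable optimizer has $|e_k(h)|\le\varepsilon$ for all $k\ge k_0$ and all eigenvalues $h$ of $G_N$, including $0$. We may assume $1\le k_0\le\sqrt\kappa\log(1/\varepsilon)$. Then both $\kappa$ and $k_0$ are at most $\varepsilon^{-1/40}$.

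Put $v=1/z$. For a positive eigenvalue $h=tL$, write

$$W(v)=\frac{Lb}a=\sum_{j\ge1}W_jv^j,\qquad Z(v)=H_h=\frac1{1+tW}=1+\sum_{j\ge1}Z_jv^j .$$

As in Proposition 6, $|W_j|,|Z_j|\le4j$. By (2),

$$W_j=\frac L\lambda\big(e_{j-1}(0)-e_j(0)\big),\qquad Z_j=-\frac h{h+\lambda}\big(e_{j-1}(h)-e_j(h)\big).$$

Hence $|W_j|,|Z_j|\le2\kappa\varepsilon$ for $j>k_0$.

Let $W^\circ$ and $Z^\circ$ be the truncations to degree $k_0$. Put $\delta=\varepsilon^{1/10}$ and $\widetilde W(v)=W^\circ((1-\delta)v)$. Define a new optimizer by

$$\tilde a=z^{k_0},\qquad \tilde b=z^{k_0}\,\widetilde W(1/z)/L .$$

*It is $L$-stable.* For $|v|\le1-\delta$, the function $g=\sqrt{1+W}$ has real part at least $\delta/2$ by (F2). For real $y$,

$$|1+W+y^2|=|g+iy|\,|g-iy|\ge\delta^2/4 .$$

Truncation changes $W$ on this disc by at most $2\kappa\varepsilon/\delta<\delta^2/4$. So $1+\widetilde W$ avoids $(-\infty,0]$ on the closed unit disc.

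*It has almost the same decay.* We have

$$\widetilde W(1)=\frac L\lambda\big(1-e_{k_0}(0)\big)+O(\delta k_0^3)=\frac L\lambda+o(1).$$

Its value of $\kappa$ is therefore $\kappa+o(1)$.

*Its clocks are fast.* Its grokking clock is $0$. Since $(1+tW)Z=1$, the polynomial $(1+tW^\circ)Z^\circ-1$ has terms only in degrees $k_0+1,\dots,2k_0$. Each coefficient is, up to sign, a sum of at most $2k_0$ omitted products, each of size at most $2\kappa\varepsilon\cdot4k_0$. For $|v|\le\varepsilon^{-1/(4k_0)}$ it follows that

$$|(1+tW^\circ)Z^\circ-1|\le16\kappa k_0^3\,\varepsilon^{1/2}\le16\,\varepsilon^{2/5}<1 .$$

Thus $1+tW^\circ$, and hence $1+t\widetilde W$, has no zero in that disc. The new optimizer therefore has $\tau_\perp\le4k_0/\log(1/\varepsilon)$.

Theorem 8, with $m=\infty$, $K=1$ and $T=4k_0/\log(1/\varepsilon)$, now gives $4k_0/\log(1/\varepsilon)\ge(1-o(1))T_\star$. ∎
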